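# A smooth objective can learn a reused interpolation basis in derivative-free optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient descent with step size $1/L$ on an $L$-smooth function of $n$ variables whose values carry noise of size at most $\epsilon_f$. Gradients are estimated by central differences of a constant radius in a random orthonormal basis. Berahas, Cao, Choromanski and Scheinberg showed that interpolation in any orthonormal basis reaches gradient norm $O(\sqrt{nL\epsilon_f})$. We determine how far this can be improved when the basis is drawn once and then reused.

Let $\Delta$ bound the initial optimality gap and let $\Gamma=\ln(\Delta/\epsilon_f)$. Assume that $n$ is large and that $\Delta/\epsilon_f$ exceeds a fixed power of $n$. The best worst-case guarantee over all distributions of the basis is then of order $\sqrt{L\epsilon_f}\,(n\min\{n,\Gamma\})^{1/4}$, and the Haar distribution attains it. A basis generated from at most $cn\Gamma$ random bits gives no improvement in order over coordinate differences, whereas $Cn\Gamma$ bits suffice to match the Haar distribution. A single reused random Hadamard matrix gives no improvement even on strongly convex functions with condition number 2. The main construction is a fixed smooth function that makes the iteration record its own basis in the iterate and then uses that record to stop it.

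## 1 Introduction

Suppose that a smooth function $\phi:\mathbb R^n\to\mathbb R$ is to be minimized, and that a black box returns only
$$f(x)=\phi(x)+\epsilon(x),\qquad |\epsilon(x)|\le\epsilon_f .$$
Given an orthogonal matrix $Q$ with columns $u_1,\dots,u_n$ and a sampling radius $\sigma>0$, one can estimate the gradient by
$$g_Q[f](x)=\sum_{i=1}^n\frac{f(x+\sigma u_i)-f(x-\sigma u_i)}{2\sigma}\,u_i \tag{1.1}$$
and iterate
$$x_{k+1}=x_k-\tfrac1L\,g_Q[f](x_k), \tag{1.2}$$
where $L$ is the Lipschitz constant of $\nabla\phi$.

Berahas, Cao, Choromanski and Scheinberg [1] analyzed the one-sided version of (1.1) and showed that it supports descent down to a gradient norm of order $\sqrt{nL\epsilon_f}$. Their bound does not distinguish coordinate directions from random ones. For the one-sided formula this is unavoidable, since on $\frac L2\|x\|^2$ its error is $\sqrt nL\sigma/2$ in every basis. We therefore work with (1.1).

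For central differences, random bases do help. Kozak et al. [2] and Feng and Wang [3] analyzed random orthogonal directions, and [4] is a recent survey. The closest estimate to ours is that of Loginov et al. [5, Proposition 1]. For highly smooth functions, it bounds the truncation error in a Haar basis with no factor $\sqrt n$. The corresponding bound in our setting leads to gradient norm $O(n^{1/4}\sqrt{L\epsilon_f})$.

Such estimates need the basis to be independent of the current iterate, so it is redrawn at every iteration. The experiments in [1] do this at a cost of $O(n^3)$ operations per draw, and the random Hadamard matrices of [6] are suggested there as a cheaper option. Another way to save is to draw one basis and keep it. The iterates then depend on the basis, and we know of no earlier guarantee on the attainable accuracy in this case beyond the deterministic one.

Reused randomness is known to be exploitable elsewhere. Hardt and Woodruff [7] attack linear sketches with adaptive inputs. In stochastic convex optimization, gradient descent can overfit a reused sample [8], and the idea of encoding that sample in the iterate appears in [9]. Here the encoding must be done by a fixed function with Lipschitz gradient that sees only the points $x\pm\sigma u_i$, one at a time.

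**Contributions.** Write $\Gamma=\ln(\Delta/\epsilon_f)$. The following statements concern iteration (1.2) with the best constant $\sigma$, for large $n$ and $\Delta/\epsilon_f$ at least a fixed power of $n$.

- For every distribution of a reused basis, some instance keeps the gradient norm above $c\sqrt{L\epsilon_f}\,(n\min\{n,\Gamma\})^{1/4}$ forever, with high probability (Theorem 2.7).
- One Haar basis attains this order (Theorem 3.4).
- A reused basis with at most $2^{cn\Gamma}$ possible values cannot improve on the order $\sqrt{nL\epsilon_f}$ of [1]. This covers products of up to $c\Gamma$ random Hadamard blocks. Some list of $2^{Cn\Gamma}$ bases matches the Haar distribution (Theorems 2.7 and 3.4).
- On strongly convex functions with condition number 2, one reused Hadamard block has worst-case accuracy of order $\sqrt{nL\epsilon_f}$, while one Haar basis achieves $O(\sqrt{L\epsilon_f}\,(n\ln n)^{1/4})$ (Theorems 2.5 and 3.4).

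**Organization.** Section 2 constructs the objectives on which the iteration stalls. Section 3 proves the matching bounds on the gradient approximations. Section 4 discusses the scope of the results.

## 2 Convergence Analysis

An *instance* is a triple $(\phi,f,x_0)$, fixed before the basis is drawn, that satisfies the following assumptions. A function is called $L$-smooth if its gradient is $L$-Lipschitz.

**Assumption 2.1 (Bounded Noise).** The function $f$ is Borel and $|f-\phi|\le\epsilon_f$ on $\mathbb R^n$, where $\epsilon_f>0$.

**Assumption 2.2 (Smoothness and Initial Gap).** The function $\phi$ is $L$-smooth and $\phi(x_0)-\inf\phi\le\Delta$.

Let $\nu$ be a distribution on orthogonal matrices. Draw $Q\sim\nu$ once and run (1.2). The *floor* $F(\nu)$ is the infimum of those $r$ for which some $\sigma>0$ gives
$$\mathbb P\Big\{\inf_k\|\nabla\phi(x_k)\|\le r\Big\}\ge\tfrac12\quad\text{on every instance.}$$
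Restricting to $(L/2)$-strongly convex $\phi$ defines $F_{\rm sc}(\nu)\le F(\nu)$.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $n$ exceeds an absolute constant. We call $x\pm\sigma u_i$ the *probes* at $x$. Formula (1.1) is linear in $f$, and it is exact when $f$ is quadratic on the ball of radius $\sigma$ about $x$. As in [1], Taylor's theorem gives
$$\|g_Q[f](x)-\nabla\phi(x)\|\le\tfrac12\sqrt nL\sigma+\sqrt n\,\epsilon_f/\sigma. \tag{2.1}$$

**Lemma 2.3.** If $\|g_Q[f]-\nabla\phi\|\le E$ on the ball of radius $2\Delta/E$ about $x_0$, then $\|\nabla\phi(x_k)\|\le2E$ for some $k\le L\Delta/E^2$.

*Proof.* Smoothness gives
$$\phi(x_k)-\phi(x_{k+1})\ge\frac{\|\nabla\phi(x_k)\|^2-\|g_Q[f](x_k)-\nabla\phi(x_k)\|^2}{2L}. \tag{2.2}$$
Suppose that $x_k$ is in the ball and $\|\nabla\phi(x_k)\|>2E$. Then the right side is at least $\frac E2\|x_{k+1}-x_k\|$, and also at least $3E^2/(2L)$. The total decrease is at most $\Delta$. Hence the first bound keeps these iterates in the ball, and the second limits their number. ∎

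In particular, (2.1) implies
$$F(\nu)\le2\sqrt{2nL\epsilon_f}\quad\text{for every }\nu. \tag{2.3}$$

Our examples are built from the *well*
$$W_\rho(x)=\begin{cases}\frac12\|x\|^2-\rho^2,&\|x\|\le\rho,\\ -\frac12(2\rho-\|x\|)^2,&\rho\le\|x\|\le2\rho,\\ 0,&\|x\|\ge2\rho.\end{cases}$$
It is 1-smooth, and so is any sum of translated wells whose supports have disjoint interiors. We first dispose of very small and very large sampling radii.

**Lemma 2.4.** For every $\nu$ and $\sigma$, each bound below holds on some $(L/2)$-strongly convex instance, for all $k$, with probability at least $1-C/n$:

(a) $\|\nabla\phi(x_k)\|\ge c\min\{\sqrt n\,\epsilon_f/\sigma,\sqrt{L\Delta}\}$;

(b) $\|\nabla\phi(x_k)\|\ge c\min\{L\sigma,\sqrt{L\Delta}\}$.

*Proof.* (a) Take $\phi=\frac L2\|x\|^2$ with $\phi(x_0)=\Delta$. Let the noise be $\frac{\epsilon_f}2(\sin t+\sin2t)$, where $t=w^Tx/\sigma$ and $w$ is standard Gaussian. For fixed $Q$, the numbers $Z_i=w^Tu_i$ are independent standard normals. The error of (1.1) along $u_i$ is
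$$\frac{\epsilon_f}{2\sigma}\,(\cos t\,\sin Z_i+\cos2t\,\sin2Z_i).$$
The second moment matrix of $(\sin Z,\sin2Z)$ is positive definite. By Chebyshev's inequality, its empirical version dominates $cI$ with probability at least $1-C/n$. Since $\cos^2t+\cos^22t\ge7/16$, the error then has norm at least $c\sqrt n\,\epsilon_f/\sigma$ at every $x$. For this $\phi$, the vector $\nabla\phi(x_{k+1})$ is minus the error at $x_k$. Fubini's theorem lets us fix $w$.

(b) Put $x_0=0$ and $\rho=\frac13\min\{\sigma,\sqrt{\Delta/L}\}$. Take
$$f=\phi=\tfrac{3L}8\|x\|^2+\tfrac L4W_\rho(x-\rho e_1).$$
The well vanishes at all probes, so the iteration never moves. The gradient at $x_0$ has norm $L\rho/4$, and the gap is at most $\|\nabla\phi(x_0)\|^2/L\le\Delta$. ∎

### 2.1 Strongly Convex Functions

Let $n$ be a power of two, let $H$ be the orthogonal Sylvester–Hadamard matrix, and let $D$ be diagonal with independent uniform signs. We call $DH$ a *Hadamard block*.

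**Theorem 2.5.** If $\nu$ is the distribution of $DH$ and $\Delta\ge n^6\epsilon_f$, then $F_{\rm sc}(\nu)\ge c\sqrt{nL\epsilon_f}$.

*Proof.* By Lemma 2.4 we may assume $\epsilon_f\le L\sigma^2\le n\epsilon_f/3200$. Rescale so that $L=\sigma=1$, which gives $\epsilon_f\ge3200/n$. It suffices to keep the gradient norm above $\sqrt n/200$ with a gap of at most $n^5$.

The estimate (1.1) depends only on the set $\{\pm u_i\}$, and we identify bases that give the same set. The columns of $\sqrt nH$ and their negatives form a group under entrywise multiplication, and $\{\pm\sqrt n\,u_i\}$ is a coset of it. So there are at most $2^n$ bases, and different bases have disjoint probes at $x_0$.

Put $J=\log_2n$, $x_0=4^J\sqrt n\,e_1/100$, and
$$\eta_j=\min\Big\{\frac1{400},\frac{3200\cdot2^j}n\Big\},\qquad r_{j+1}=\min\Big\{\frac12,\frac{\sqrt n\,\eta_j}{10}\Big\}.$$
Then $\eta_0\le\epsilon_f$, the radii are nondecreasing, $r_j^2/16\ge\eta_j$ for $j\ge1$, and $r_J=1/2$.

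We choose the trajectories first. For $j=0,\dots,J-1$, and for one basis after another, pick
$$x_{j+1}(Q)\in\tfrac14x_j(Q)+Q[-\eta_j,\eta_j]^n \tag{2.4}$$
so that this point and its probes are farther than $2r_{j+1}$ from all earlier points and probes. A ball of radius $r$ has volume at most $(r\sqrt{2\pi e/n})^n$. The excluded volume is therefore at most
$$(J+1)(2n+1)^2\,2^n(0.83\,\eta_j)^n<(2\eta_j)^n,$$
so the choice is possible. By (2.4), $|u_i^T(x_j-4^{-j}x_0)|\le1/300$. Since $|u_i^Te_1|=n^{-1/2}$, it follows that
$$\|x_j\|\ge\sqrt n/150\quad(j\le J),\qquad |u_i^Tx_J|\le1/75.$$

Now start from $\frac38\|x\|^2$. At each probe of each time $j\ge1$, add a translate of $W_{r_j/2}$ with a coefficient in $[-\frac14,\frac14]$. These wells are disjoint, and none contains an iterate or a second probe. The resulting $\phi$ is thus 1-smooth and $\frac12$-strongly convex.

The coefficients let us add any value in $[-r_j^2/16,r_j^2/16]$ at each such probe. At the probes of time 0, the noise lets us add any value in $[-\eta_0,\eta_0]$, and we set the noise to zero elsewhere. Adding $\pm d_i$ at $x_j\pm u_i$ gives
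$$g_Q[f](x_j)=\tfrac34x_j+\sum_id_iu_i .$$
For $j<J$, choose the $d_i$ to realize (2.4). For $j=J$, choose $d_i=-\frac34u_i^Tx_J$, which is allowed because $|d_i|\le1/100<r_J^2/16$.

For every draw, the iteration stops at $x_J(Q)$. All its gradients have norm $\frac34\|x_j\|\ge\sqrt n/200$, and the gap is at most $\|\nabla\phi(x_0)\|^2\le n^5$. ∎

### 2.2 Nonconvex Functions

For a general distribution, one probe need not identify the basis. The next construction extracts basis vectors one at a time and needs no noise. A basis vector can be stored to constant accuracy in $O(n)$ bits, and each stored vector allows one difference quotient to be corrupted by $cL\sigma$.

**Theorem 2.6.** There is an absolute constant $\ell_0$ with the following property. Let $\ell$ be an integer with $\ell_0\le\ell\le n/2$, let $\sigma>0$, and let $\nu$ be supported on at most $2^b$ matrices, where $b=\infty$ is allowed. There exist an $L$-smooth $\phi$ and a point $x_0$ with
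$$\phi(x_0)-\inf\phi\le n^C\min\{C^\ell,C^{b/n}\}\,L\sigma^2$$
such that, for $f=\phi$, with probability at least $1-C/n$ the iterates (1.2) converge and
$$\|\nabla\phi(x_k)\|\ge c\sqrt\ell\,L\sigma\quad\text{for all }k.$$

*Proof.* Rescale so that $L=\sigma=1$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. Put $a=n^3$. Let $\lambda\in[n^6,2n^6)$ and $h\in[n^{-13},2n^{-13})$ be integer powers of two.

*Step 1: half-spaces that isolate basis vectors.* Let $w_1,\dots,w_{n^3}$ be independent standard Gaussian vectors, and let $\xi$ be uniform on $[0,a)^n$. Define $\tau>0$ by $\mathbb P\{|Z|>\tau\}=n^{-3}$, where $Z$ is standard normal. Say that round $m$ *hits* $i$ if $|w_m^Tu_i|>\tau$. Call $Q$ *good* if:

1. each round hits at most one index, and no $|w_m^Tu_i|$ lies in $(\tau,\tau+n^{-5})$;
2. at least $n/2$ different indices are hit;
3. for every $u\in\{0,\pm u_1,\dots,\pm u_n\}$, each coordinate of $\lambda u-\xi$ is within $a/2-2$ of $a\mathbb Z$.

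Fix $Q$. The numbers $w_m^Tu_i$ are independent standard normals, so condition 1 fails with probability at most $2/n$. The indices are hit independently, each with probability at least $1-1/e$, so condition 2 fails with probability at most $C/n$. Condition 3 fails with probability at most $4n(2n+1)/a$. Also, $\max_m\|w_m\|\le n$ except with probability $C/n$.

By Fubini's theorem, we can fix $\xi$ and vectors $w_m$ of norm at most $n$ so that $Q\sim\nu$ is good with probability at least $1-C/n$. From now on we consider only good $Q$ in the support of $\nu$.

Let $u^{(m)}$ be the signed basis vector with $w_m^Tu^{(m)}>\tau$, or zero if round $m$ has no hit. Define the *reading* $\hat u^{(m)}$ by letting $\lambda\hat u^{(m)}$ be the point of $\xi+a\mathbb Z^n$ nearest to $\lambda u^{(m)}$. Then $\|\hat u^{(m)}-u^{(m)}\|\le n^{-2}$.

*Step 2: what is stored.* Fix a $\frac1{20}$-net of the unit sphere with at most $41^n$ points. A *record* is a list of at most $\ell$ net points together with a vector $s$. Initially the list is empty and $s=0$.

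A reading $\hat u$ leaves the record unchanged if the list is full, if $\|\hat u\|<1/2$, or if $\hat u$ or $-\hat u$ is within $1/2$ of a listed point. Otherwise, change the sign of $\hat u$ if necessary so that its first coordinate satisfies $\hat u_1s_1\le0$. Then append its nearest net point to the list and add $\hat u$ to $s$.

While the list has room, this rule accepts exactly the hits of new indices. By condition 2, the final record has $\ell$ points $v_1,\dots,v_\ell$. There are orthonormal vectors $\tilde u_1,\dots,\tilde u_\ell\in\{\pm u_i\}$ with
$$\|v_j-\tilde u_j\|\le\frac1{16},\qquad\Big\|s-\sum_j\tilde u_j\Big\|\le\frac1n,\qquad|s_1|\le1+n^{-2}. \tag{2.5}$$

The vectors $\lambda s$ and $\lambda\hat u$ have norm at most $2n\lambda$ and lie in grids $j\xi+a\mathbb Z^n$ with $|j|\le n$. In each round, the number of pairs (record, reading) that occur is therefore at most
$$S=\min\{2^b,\ n^{Cn}42^{n\ell}\}.$$

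*Step 3: storing it in the iterate.* Split the coordinates $2,\dots,n$ into sets $A$ and $B$, each of size at least $n/3$. Put $K=\lceil S^{3/n}\rceil$ and $R=n^8K$. An *$A$-slot* is a vector with entries in $\{0,n^7,\dots,(K-1)n^7\}$ on $A$ and zero elsewhere. Define $B$-slots in the same way. There are at least $S$ slots of each kind.

A *patch* is a 1-smooth function $P$ that vanishes outside the ball of radius $4R$ about the origin. It acts on a position $y$ by
$$y\mapsto y-g_Q[P](y).$$
We construct one sequence of patches, independent of $Q$, after which the position is an $A$-slot that determines the final record. All positions will have norm at most $R$.

We use two elementary moves.

- *Snap.* Given centers at mutual distances at least 8, place a well $W_2$ at each. This patch sends every point within distance 1 of a center exactly to that center.
- *Carry.* Suppose finitely many points move at constant velocities in the ball of radius $R$ and stay at mutual distances at least 8. Then $2R$ successive snaps take each starting point to its endpoint.

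Before each round, assign distinct $A$-slots to the records that occur. Assign the origin to the initial record. Round $m$ starts at the slot $p$ of the current record and has four stages. Sums over $p'$ range over all $A$-slots.

(a) *Read.* Apply
$$P(y)=-2h\sum_{p'}\chi(\|y-p'\|)\;\chi\big(2-n^5(w_m^T(y-p')-\tau)\big).$$
Its Hessian has norm at most $Chn^{12}\le1$. By condition 1, it equals $-2h$ at the probe $p+u^{(m)}$ if there is a hit, and it vanishes at every other probe. The position becomes $p+hu^{(m)}$.

(b) *Amplify.* The patch $-\sum_{p'}W_\lambda(y-p')$ doubles $y-p$ whenever $\|y-p\|\le\lambda-1$. After $\log_2(\lambda/h)$ applications, the position is $p+\lambda u^{(m)}$.

(c) *Discretize.* Let $\omega$ be the $a$-periodic $C^1$ function that equals $t^2/(2a)$ for $|t|\le a/2-1$ and is quadratic on $[a/2-1,a/2+1]$. Then $|\omega|\le a$, $|\omega'|\le1/2$ and $|\omega''|\le1/2$. Since $R\ge n^8$, the function
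$$\chi\big(\|y\|/(2R)\big)\sum_j\omega(y_j-\xi_j)$$
is a patch. Because $p\in a\mathbb Z^n$, condition 3 makes it quadratic on the unit ball about the current position. It multiplies the offset from $p+\lambda\hat u^{(m)}$ by $1-1/a$, so it is also quadratic about the next position.

After $O(a\ln n)$ applications and one snap, the position is exactly $p+\lambda\hat u^{(m)}$. This point determines both the record and the reading, because $\|\lambda\hat u^{(m)}\|<n^7/2$.

(d) *Update.* At most $S$ positions $y$ now occur, at mutual distances at least $a$. Assign distinct $B$-slots $q$ to them so as to minimize $\sum\|y-q\|^2$. Exchanging two assignments shows that $(y-y')^T(q-q')\ge0$, as in displacement interpolation [10]. Hence
$$\|(1-t)(y-y')+t(q-q')\|^2\ge a^2/2\qquad(0\le t\le1),$$
and we can carry each $y$ to its $q$.

Next carry $q$ to $q+p^+$, where $p^+$ is the $A$-slot of the updated record. The $B$-coordinates keep these paths apart.

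Finally, $c\,\chi(\|y\|/(2R))\|y_B\|^2$ is a patch for small $c$, and it contracts the $B$-coordinates by a constant factor. After $O(\ln R)$ applications and one snap, the position is $p^+$. This completes the round.

Fix a small absolute constant $\beta\le1/128$, and put $\ell_0=4/\beta^2$. For each final slot $p$, let $o_p$ be the vector $2\beta s$ of its record with the first coordinate replaced by zero. After the last round, carry $p$ to $p+2^7o_p$. This is possible because $\|o_p\|\le\sqrt n$.

Denote all the patches by $P_0,\dots,P_{T-1}$ and the successive positions by $y^0=0,\dots,y^T$. Each round uses $O(R)$ patches, so $T\le Cn^3R$.

*Step 4: a single objective.* Write $x=(t,\bar x)\in\mathbb R\times\mathbb R^{n-1}$, and identify vectors whose first coordinate is zero with elements of $\mathbb R^{n-1}$. The first coordinate will serve as a clock. Put
$$G=20R,\qquad z_k=-\big(4+(T+1-k)G\big)e_1,\qquad x_0=z_0.$$
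Let $\psi$ be the $C^1$ function that equals $t^2/4$ for $t\ge-6$, has $\psi''=1$ on $(-G-3,-6)$, and is affine for $t\le-G-3$. Its slope on the affine part is $-G$. Define
$$\begin{aligned}\phi(x)={}&\psi(t)+\sum_{k<T}P_k(x-z_k)+\frac12\,\chi\Big(-\frac{t+G+4}R\Big)\sum_pW_\lambda(\bar x-p)\\&-2\beta\sum_p\sum_{j=1}^\ell\chi\big(8\|x-p-o_p-v_j(p)\|\big).\end{aligned}$$
Here $p$ ranges over the final slots, and the $v_j(p)$ are the points listed in the record of $p$. We call the terms in the last line *bumps*.

We check smoothness region by region.

- The translated patches are disjoint. They lie where $\psi$ is affine and the remaining terms vanish.
- Where the cutoff in the third term varies, $\psi$ is affine and the Hessian has norm at most $\frac12+C\lambda/R\le1$.
- To the right of that region and away from the bumps, the Hessian is block diagonal with blocks of norm at most 1.
- The bumps are disjoint by (2.5). On their supports the other terms have Hessian $\frac12I$, and we choose $\beta$ so that each bump is $\frac12$-smooth.

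Thus $\phi$ is 1-smooth. Every patch satisfies $|P_k|\le8R^2$ and $\|\nabla P_k\|\le4R$. The gap is therefore at most $CTR^2\le Cn^{27}K^3$, which is the claimed bound.

*Step 5: the trajectory.* By linearity of (1.1), $x_k=z_k+y^k$ for $k\le T$, and the gradient norm at these points is at least $16R$. At $x_T=(-G-4,\ p+2^7o_p)$ the estimate is exact, so
$$x_{T+1}=(-4,\ p+2^6o_p).$$

Put $x_\infty=p+2\beta\sum_j\tilde u_j$. By (2.5),
$$\|x_\infty-p-o_p\|\le4\beta\le\tfrac1{32},\qquad\|o_p\|\ge2\beta\sqrt\ell-\tfrac1{32}\ge3.$$
On the unit balls about the remaining iterates, $\phi$ equals $\frac14\|x-p\|^2$ plus a constant and the bumps. The bumps belonging to $p$ lie within $5/4$ of $p+o_p$. The next six steps therefore miss them, and each halves $x-p$. This gives $x_{T+7}=(-\frac1{16},\ p+o_p)$.

Consider the closed ball of radius $1/16$ about $p+o_p$. For $x$ in this ball, (2.5) places the probe $x+\tilde u_j$ on the flat part of bump $j$. All other probes, and $x$ itself, miss every bump. Hence
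$$g_Q[\phi](x)=\tfrac12(x-p)-\beta\sum_j\tilde u_j=\tfrac12(x-x_\infty).$$
The iterates stay in this ball and converge to $x_\infty$. For all $k>T$,
$$\|\nabla\phi(x_k)\|=\tfrac12\|x_k-p\|\ge\tfrac12\big(\|o_p\|-\tfrac1{16}\big)\ge\tfrac12\beta\sqrt\ell.\qquad∎$$

We now optimize over the sampling radius.

**Theorem 2.7.** There is an absolute constant $C_0$ such that, if $\Delta\ge n^{C_0}\epsilon_f$, then:

(a) every $\nu$ satisfies $F(\nu)\ge c\sqrt{L\epsilon_f}\,(n\min\{n,\Gamma\})^{1/4}$;

(b) every $\nu$ supported on at most $2^{cn\Gamma}$ matrices satisfies $F(\nu)\ge c\sqrt{nL\epsilon_f}$.

*Proof.* Take $\ell=\lfloor\min\{n/2,c\Gamma\}\rfloor$ in (a) and $\ell=\lfloor n/2\rfloor$ in (b). In both cases $\ell\ge\ell_0$ for large $n$. Put
$$r=\sqrt{L\epsilon_f}\,(n\ell)^{1/4}\le\sqrt{L\Delta}.$$
If $\sqrt n\,\epsilon_f/\sigma\ge r$ or $L\sigma\ge r$, apply Lemma 2.4. Otherwise, $\sqrt\ell\,L\sigma\ge r$ and $L\sigma^2\le n\epsilon_f$. For small $c$ and large $C_0$, the gap in Theorem 2.6 is then at most $n^{C+1}e^{\Gamma/2}\epsilon_f\le\Delta$. Its objective is thus an instance. For every $\sigma$, some instance keeps the gradient norm above $cr$ with probability greater than $1/2$. ∎

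### 2.3 General Remarks

A product of $m$ Hadamard blocks has at most $2^{mn}$ values. Under the assumptions of Theorem 2.7, its floor is therefore of order exactly $\sqrt{nL\epsilon_f}$ whenever $m\le c\Gamma$, by (2.3).

The gradient bound of Theorem 2.6 also holds for the relaxed Armijo line search of [1], provided each search starts at step size $1/L$ and the Armijo parameter is at most $1/4$. Indeed, before $x_{T+7}$ the estimate $g$ satisfies $\|g-\nabla\phi\|\le\|g\|/4$. The first trial step then decreases $\phi$ by at least $\|g\|^2/(4L)$ and is accepted. Afterwards, every step size up to $1/L$ keeps the iterate in the ball of Step 5.

## 3 Gradient Approximations

For the upper bounds, define
$$\rho_x(u)=\frac12\int_{-1}^1\big(\nabla\phi(x+t\sigma u)-\nabla\phi(x)\big)^Tu\,dt,\qquad\Phi_x(Q)=\Big(\sum_i\rho_x(u_i)^2\Big)^{1/2}.$$
The number $\rho_x(u)$ is the error of the central difference of $\phi$ along $u$. Consequently,
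$$\|g_Q[f](x)-\nabla\phi(x)\|\le\Phi_x(Q)+\sqrt n\,\epsilon_f/\sigma. \tag{3.1}$$
The function $\rho_x$ is odd, and
$$\nabla\rho_x(u)=\tfrac12\big[\nabla\phi(x+\sigma u)+\nabla\phi(x-\sigma u)\big]-\nabla\phi(x).$$
So $\rho_x$ is $L\sigma$-smooth, and it is $L\sigma$-Lipschitz on the unit ball.

### 3.1 Bases Drawn at Every Iteration

We begin with the estimate at a fixed point. Its Haar case is the Poincaré argument of [5].

**Lemma 3.1.** If $Q$ is Haar distributed, or is a product of independent Hadamard blocks, then $\mathbb E\,\Phi_x(Q)^2\le4L^2\sigma^2$ for each fixed $x$.

*Proof.* In the Haar case each $u_i$ is uniform on the sphere. Oddness and the spherical Poincaré inequality give $\mathbb E\rho_x(u_i)^2\le L^2\sigma^2/(n-1)$.

For $DH$, each $u_i$ is uniform on $\{\pm n^{-1/2}\}^n$. Flipping coordinate $j$ changes $\rho_x$ by at most $2|\partial_j\rho_x|/\sqrt n+2L\sigma/n$. The squared changes thus sum to at most $16L^2\sigma^2/n$. The Poincaré inequality on the cube bounds the variance by a quarter of this, and the mean is zero by oddness.

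For a product $UDH$, condition on $U$ and apply the same argument to $u\mapsto\rho_x(Uu)$. ∎

**Remark 3.2.** Suppose such a basis is redrawn at every iteration, and take $\sigma^2=\sqrt n\,\epsilon_f/(2L)$. Then (2.2), (3.1) and Lemma 3.1 give
$$\frac1T\sum_{k<T}\mathbb E\|\nabla\phi(x_k)\|^2\le\frac{2L\Delta}T+8\sqrt nL\epsilon_f .$$
The limiting accuracy is $O(n^{1/4}\sqrt{L\epsilon_f})$ for every $\Delta$. The larger floors in Section 2 are therefore caused by reuse.

### 3.2 A Basis Drawn Once

We use the following concentration inequality [11, Theorem 5.17]. If $Q$ is Haar distributed on $SO(n)$ and $\Psi$ is $M$-Lipschitz in the Frobenius norm, then for $t>0$,
$$\mathbb P\{\Psi(Q)\ge\mathbb E\Psi(Q)+tM\}\le e^{-(n-2)t^2/24}. \tag{3.2}$$

**Theorem 3.3.** Fix an $L$-smooth $\phi$ and a ball of radius $R$. If $Q$ is Haar distributed, then with probability at least $1-e^{-n}$,
$$\Phi_x(Q)\le CL\sigma\sqrt{\ln(3+2\sqrt nR/\sigma)}\quad\text{for all $x$ in the ball.}$$

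*Proof.* The function $\Phi_x$ is $L\sigma$-Lipschitz in $Q$. It is unchanged when a column changes sign, so (3.2) also applies to it on $O(n)$. Its mean is at most $2L\sigma$ by Lemma 3.1.

Take a $(\sigma/\sqrt n)$-net of the ball with at most $(1+2\sqrt nR/\sigma)^n$ points. A union bound in (3.2), with $t^2=C\ln(3+2\sqrt nR/\sigma)$, proves the estimate on the net. Since $\rho_x(u_i)$ is $2L$-Lipschitz in $x$, passing from the net to the ball adds at most $2L\sigma$. ∎

**Theorem 3.4.** Suppose $\Delta\ge n\epsilon_f$.

(a) The Haar distribution satisfies $F(\nu)\le C\sqrt{L\epsilon_f}\,(n\min\{n,\Gamma\})^{1/4}$.

(b) The same bound holds for the uniform distribution on some list of at most $2^{Cn\Gamma}$ bases. The list does not depend on the instance.

(c) The Haar distribution satisfies $F_{\rm sc}(\nu)\le C\sqrt{L\epsilon_f}\,(n\ln n)^{1/4}$.

*Proof.* If $\Gamma\ge n$, then (a) and (b) follow from (2.3). Otherwise set
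$$\sigma=\sqrt{\epsilon_f/L}\,(n/\Gamma)^{1/4},\qquad R=\frac{2\Delta\sigma}{\sqrt n\,\epsilon_f}.$$

(a) By Theorem 3.3 and (3.1), with probability at least $1-e^{-n}$ the error on the ball of radius $R$ about $x_0$ is at most
$$E=CL\sigma\sqrt\Gamma+\sqrt n\,\epsilon_f/\sigma=O\big(\sqrt{L\epsilon_f}\,(n\Gamma)^{1/4}\big).$$
Since $2\Delta/E\le R$, Lemma 2.3 applies.

(b) We use Newman's sampling argument [12]. Translate $x_0$ to the origin. Adding an affine function to $\phi$ does not change $\Phi_x$, so in bounding $\Phi_x$ we may assume $\nabla\phi(0)=0$. Then $\nabla\phi/L$ maps the ball of radius $R+\sigma$ into itself.

Take a $(\sigma/\sqrt n)$-net of this ball with $J\le(7\Delta/\epsilon_f)^n$ points. Classify the functions $\phi$ by rounding the value of $\nabla\phi/L$ at each net point to a nearest net point. There are at most $J^J$ classes. Within a class, gradients differ by at most $4L\sigma/\sqrt n$ on the ball. The values of $\Phi_x(Q)$ therefore differ by at most $8L\sigma$ for $\|x\|\le R$.

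Choose one function from each class, and draw $J^2$ independent Haar bases. The probability that, for some chosen function, at least half of them violate the bound of Theorem 3.3 is at most
$$J^J\,2^{J^2}e^{-nJ^2/2}<1.$$
Fix a list for which this does not happen, and argue as in (a).

(c) Take $\sigma=\sqrt{\epsilon_f/L}\,(n/\ln n)^{1/4}$. Apply Theorem 3.3 to the ball of radius $8\sqrt n\,\sigma$ about the minimizer. With probability at least $1-e^{-n}$, the error there is at most $E=C\sqrt{L\epsilon_f}\,(n\ln n)^{1/4}$.

Outside this ball, $\|\nabla\phi\|\ge4\sqrt nL\sigma$, while (2.1) bounds the error by $2\sqrt nL\sigma$. So the error is at most $\frac12\|\nabla\phi\|$ wherever $\|\nabla\phi\|\ge2E$. By (2.2), each such iteration decreases $\phi$ by at least $3E^2/(2L)$, which cannot continue forever. ∎

## 4 Final Remarks

For large $n$ and $\Delta\ge n^{C_0}\epsilon_f$, Theorems 2.7 and 3.4 determine, up to absolute constants, the best accuracy that iteration (1.2) can guarantee with one basis. The order $\sqrt{nL\epsilon_f}$ of [1] can be improved by a factor of order $(n/\Gamma)^{1/4}$ when $\Gamma\le n$, and by no more. When $\Gamma=o(n)$, a basis generated from $cn\Gamma$ random bits obtains none of this improvement, while $Cn\Gamma$ bits can obtain all of it.

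The lower bounds concern the stated iteration, with a constant sampling radius and exact arithmetic. The hard instance depends on $\nu$ and $\sigma$, but not on the basis drawn. The constants and the exponent $C_0$ are large and have not been optimized.

Two questions remain open. We do not know whether a product of $O(\Gamma)$ Hadamard blocks can replace the nonconstructive list in Theorem 3.4(b). We also do not know whether reusing a Haar basis costs more than a constant factor on convex functions.
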